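# Machine-Learning Aided Peer Prediction Nearly Matches the Bayesian Learning Curve in Equilibrium

Claude

*Autonomous unpublished manuscript*

Machine-learning aided peer prediction pays a worker by comparing his label with the prediction of a model trained on the other workers' labels. It needs no ground truth, but it can only reward labels that the model is able to predict. A worker who looks at his task before deciding whether to work will avoid the tasks on which the model is weak, and this weakens the model further. We ask how much learning survives this unraveling when no task is re-assigned.

We consider binary labels on a finite feature space. The principal and the workers share an arbitrary prior over data distributions and know the workers' error rates. Let $c$ be the cost of effort and $\rho$ be one minus the sum of the error rates. Let $\kappa>0$ lower-bound the prior probability of observing either label on any task. (1) A mechanism with nonnegative payments and expected pay $O(c/(\kappa\rho\delta\epsilon^2))$ per worker has an equilibrium in which all submitted labels are truthful. The classifier learned from $N$ workers has at most $1+\epsilon$ times the error of the best learner given $\lfloor(1-\delta)N\rfloor$ honest reports. The pay depends neither on $N$ nor on the complexity of the problem. (2) For balanced labels and symmetric errors, the largest payment that one-round mechanisms need for this guarantee is $\Theta(c/(\rho\delta\epsilon^2))$ in the worst case, for small $\delta$ and $\epsilon$. (3) For finite answer sets and effort menus with full-support data, a similar guarantee holds for excess log loss, at a fixed multiple of the stakes that a log-scoring principal who knew the distribution would need. (4) If one-way functions secure against circuits exist, the guarantee fails for efficient learners. Our positive results concern one equilibrium and do not claim uniqueness.

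## 1 INTRODUCTION

In Information Elicitation without Verification (IEWV) [26], a principal buys answers that she cannot check. Peer prediction mechanisms [8, 22, 24] do so by asking several workers the same question and comparing their answers. Repetition is wasteful when the answers are meant to be training data. It is impossible when each data point is known to one person only.

Liu and Chen [19] proposed replacing the peer by a machine. A worker's label is scored against a classifier trained on the labels that other workers gave to *different* tasks. Their thesis is that a learnable relationship between features and labels makes the labels elicitable. They develop it for a fixed concept class of finite VC dimension and sufficiently many workers. The strategies in their analysis consist of one effort decision and one map from observed labels to reports, neither of which depends on the task.

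A worker does see his task, however, and this puts the thesis in doubt. Suppose that the principal wants medical images labeled. A worker who receives an image of a rare kind expects the model to know little about it. Care will barely raise his score, so he saves the effort. The model then knows less about similar images, and the workers who hold those stop as well. The labels that the mechanism cannot check seem to be the ones that the principal most needs.

We show that this danger is real, and that a slightly larger workforce removes it. Let $\mathrm{err}(n)$ be the *Bayesian learning curve*: the least expected error of any learner that receives $n$ honestly reported labels for free. We compare equilibrium outcomes with this curve, one prior at a time. The feature space is finite, the prior is known to everyone, and $c,\rho,\kappa$ are as in the abstract. Our results are as follows.

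1. **Learnable problems are elicitable (Theorem 4.1).** With known error rates, a base wage of $22c/(\kappa\rho\delta\epsilon^2)$ supports an equilibrium in which each worker either labels truthfully or skips, and
$$\text{error with $N$ strategic workers}\;\le\;(1+\epsilon)\,\mathrm{err}\big(\lfloor(1-\delta)N\rfloor\big).$$
This holds for every $N$, with no assumption on a concept class. The bound is multiplicative, so a fixed wage preserves polynomial and even exponential decay of the error.

2. **Effort can collapse entirely, and the payments are of optimal order (Theorem 5.1).** For every payment cap there are problems on which $N$ honest labels give error near zero, yet no one-round mechanism induces any effort from $N$ workers in any equilibrium. For balanced labels and symmetric errors, the same construction shows that the order $c/(\rho\delta\epsilon^2)$ of our largest payment cannot be improved.

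3. **The principle extends to general answers and effort (Theorem 6.1).** Let workers choose from finite menus of ways to examine their tasks, and let the data distributions have full support. Take log-score stakes at which a principal who *knew the distribution* would induce full effort, and multiply them by $1/\theta$, where $\theta<\delta$. Scoring against peers then has an equilibrium whose excess log loss is at most $\delta/(\delta-\theta)$ times that of $\lfloor(1-\delta)N\rfloor$ full, honest answers.

4. **Efficient learnability is not preserved (Theorem 7.1).** Assume that one-way functions secure against circuits exist. For each $\tau>0$, some efficiently learnable problems cannot be efficiently learned from elicited labels, even with payments as large as $cN^{1-\tau}$.

At the technical level, the positive results rest on the symmetry of mutual information. What the other labels reveal about a label governs whether it can be paid for. What it reveals about the other labels governs its use for prediction. These quantities are equal. To control a whole cascade of departures, we expand one entropy difference by the chain rule in two orders: the order in which workers give up, and the order in which the data arrive.

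We discuss related work next. Section 2 gives the model and Section 3 our approach. Section 4 proves the main theorem and Section 5 the matching lower bound. Section 6 treats general answers and effort, and Section 7 treats efficient learners. Section 8 concludes.

### 1.1 Related work

The closest work is [19], from which we take the flipping-error model, the cost of effort, and the idea of a machine-generated reference answer. That paper needs neither a prior over distributions nor the error rates. We assume both in our main theorem. In return we allow task-dependent strategies and obtain a guarantee at every sample size. Later work learns error rates or scoring functions from shared tasks [20, 25], or counts the shared tasks that a mechanism needs [2].

Our scoring rules are essentially known. The rule in Section 4 is the Peer Truth Serum [10] with a model as the reference, an idea that appears in [11], together with an option to skip. The rule in Section 6 is the pointwise mutual information score of Kong and Schoenebeck [17]. Chen, Shen and Zheng [6] applied it to data that providers already hold. Miller et al. [22] observed that scaling up a strict score induces effort, but the scale depends on the distribution and can be arbitrarily large. Our contribution is to determine what is learned at a *fixed* scale, when some workers do give up.

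Cai et al. [4] induce optimal effort for a family of regression estimators, from workers who report their measurements as taken. Gao et al. [12] and Kong and Schoenebeck [16] study cheap signals on shared tasks. Yin et al. [27] study the cost of sustaining effort beside an accurate automated assistant. We know of no earlier guarantee relative to the learning curve of an arbitrary prior.

Several proof ideas come from elsewhere. Monotone best responses are standard in supermodular games [21]. Charging each removed element at the time of its removal follows the analysis of greedy peeling [5]. Summing leave-one-out information over sample sizes is the idea behind area theorems in coding [1]. Our lower bound uses the near-uniformity of channel outputs above capacity [14], in a chain resembling spatial coupling [18]. Section 6 uses a potential function [23] and the fact that symmetric optima of symmetric team games are equilibria [9]. Section 7 hides a key in the manner of the tribes function [3].

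## 2 PROBLEM FORMULATION

Let $\mathcal X$ be a finite feature space. None of our bounds depends on its size. A distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$ is drawn from a prior $\Pi$. Given $\mathcal D$, the examples $(x_1,y_1),\dots,(x_N,y_N)$ and a test example $(x,y)$ are i.i.d. from $\mathcal D$. Everyone knows $\Pi$ and no one observes $\mathcal D$. All probabilities include the draw of $\mathcal D$. Public information, such as a released model, is included by conditioning $\Pi$ on it.

Write
$$a_s(x)=\Pr(y=s\mid x),\qquad u(x)=a_{+1}(x)\,a_{-1}(x).$$
We assume that every $x$ has positive probability and that $u(x)>0$. The prior is *balanced* if $a_{+1}(x)=1/2$ for all $x$.

### 2.1 Agent model

Worker $i$ receives task $i$ and sees only $x_i$. No task is re-assigned. At cost $c>0$ he may privately observe a label $\tilde y_i$, which is $y_i$ flipped independently of everything else:
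$$\Pr(\tilde y_i=-1\mid y_i=+1)=p_+,\qquad \Pr(\tilde y_i=+1\mid y_i=-1)=p_-.$$
The rates are known and $\rho:=1-p_+-p_->0$. We regard $\tilde y_i$ as defined even when it is not observed.

Let $\pi_s(x)=\Pr(\tilde y_i=s\mid x_i=x)$. We assume that
$$\pi_s(x)\ge\kappa>0\quad\text{for all } s \text{ and } x.$$
This follows from the assumption $p_+,p_-\ge\kappa$ of [19]. It also holds with $\kappa=1/2$ for balanced priors with $p_+=p_-$, including error-free workers.

A strategy specifies, for each $x_i$, whether to exert effort and which message to send given what was observed. It may use private randomness. Workers maximize expected payment minus cost.

### 2.2 The principal's design objective

A *mechanism* collects one simultaneous message from each worker and pays each worker a possibly random function of all features and messages. An *equilibrium* is a Bayesian Nash equilibrium. After collecting the messages the principal outputs a classifier. Its *error* is the probability that it misclassifies the test example.

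Let $z_i=(x_i,\tilde y_i)$ and $z^n=(z_1,\dots,z_n)$. Our benchmark is
$$\mathrm{err}(n)=\mathbb E\min\{q_n,1-q_n\},\qquad q_n=\Pr(y=+1\mid x,z^n).$$
This is the least error achievable from $z^n$, and it is nonincreasing in $n$. The principal wants to approach it with payments that do not grow with $N$ or with the complexity of $\Pi$.

## 3 OUR APPROACH

### 3.1 Paying only where payment can work

Some labels cannot be bought with bounded payments, because a worker can imitate them.

**Lemma 3.1.** *Suppose that payments lie in $[0,B]$. Fix the strategies of the workers other than $i$ and condition on $x_i=x$. Let $G$ be a random variable such that the others' features and messages are independent of $\tilde y_i$ given $G$. If*
$$B\cdot\mathbb E\big|\Pr(\tilde y_i=+1\mid G)-\pi_{+1}(x)\big|<c,$$
*then exerting effort at $x$ is not a best response.*

*Proof.* The worker can draw an independent label from $\pi(x)$ and act as though he had observed it. The expectation above is the total variation distance between the two joint laws of his label and $G$. His expected payment therefore falls by less than $c$, while he saves $c$. ∎

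For example, if $\mathcal D$ is known exactly, we may take $G$ constant, and no effort can be induced. Incentives must come from what the workers do not yet know about $\mathcal D$.

We therefore do not try to make everyone work. We offer an option to skip that pays slightly more than a blind guess. A worker who will not work then says so, and the data remain uncontaminated. The task is to show that the skipped labels would not have helped much.

### 3.2 Preliminaries

We write $H$ for entropy, $I$ for mutual information and $H_b$ for the binary entropy function. Units are nats, except in Lemma 3.2 and Section 5, where they are bits.

If $Y$ is binary and $m=\Pr(Y=+1\mid O)$ has mean $\pi$, then bounding relative entropy by $\chi^2$ gives
$$I(Y;O)\le \frac{\mathrm{Var}(m)}{\pi(1-\pi)}.\tag{1}$$
The function $H_b(m)+2m^2$ is concave. So if $\bar m$ is a conditional expectation of $m\in[0,1]$, Jensen's inequality gives
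$$\mathbb E H_b(\bar m)-\mathbb E H_b(m)\ge 2\,\mathbb E(m-\bar m)^2.\tag{2}$$

We also use Shannon's random coding bound.

**Lemma 3.2 ([7], Section 7.7).** *Fix a finite memoryless channel, an input law $P$ with mutual information $I$, and a rate $R<I$. Consider a random codebook with at most $2^{Rk}$ words of length $k$, each with law $P^k$. Suppose that the joint law of any two of its words is at most $2P^k\times P^k$ pointwise. Then the sent word can be decoded with error probability tending to $0$ as $k\to\infty$.*

The textbook proof takes independent words. It uses only the law of the sent word and a union bound over the others, and the factor $2$ doubles that union bound.

## 4 MECHANISM AND RESULTS FOR EFFORT SENSITIVE WORKERS

### 4.1 Main mechanism

---
**MECHANISM 1: Posterior Ratio with Skipping** (base wage $W$)

1. Each worker $i$ reports $\hat y_i\in\{-1,+1,\bot\}$, where $\bot$ means "skip".
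2. Compute the posterior probability $Q_i(s)$ that $y_i=s$, given all features and the other workers' reports. Treat submitted labels as observed labels and skipped tasks as unlabeled. If these data have probability zero, set $Q_i(s)=a_s(x_i)$.
3. If $\hat y_i=s\neq\bot$, pay $W\,Q_i(s)/a_s(x_i)$. If $\hat y_i=\bot$, pay $W+c\,u(x_i)$.
4. Output the classifier that predicts the most probable label given all the data.

---

For $A\subseteq\mathcal X$, let $\sigma_A$ be the strategy that exerts effort and reports truthfully on $A$, and skips without effort elsewhere.

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1]$ and $W\ge 22c/(\kappa\rho\delta\epsilon^2)$. For every prior as in Section 2 and every $N$, there is a set $A^*$ with the following properties.*

*(a) It is an equilibrium of Mechanism 1 for all workers to play $\sigma_{A^*}$. This equilibrium is reached from $\sigma_{\mathcal X}$ by repeated simultaneous best responses. It is strict for all but finitely many $W$.*

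*(b) Payments on task $x$ lie in $[0,\,W/\min_s a_s(x)]$. Their expectation in this equilibrium, given $x$, is at most $2W$.*

*(c) In this equilibrium the principal's classifier has error at most $(1+\epsilon)\,\mathrm{err}(\lfloor(1-\delta)N\rfloor)$.*

*Intuition:* A worker gives up only when the labels still being supplied say little about his own. Summing over departures shows that the missing labels are almost independent of one another and of the supplied ones. So the missing labels would have helped little with prediction. It also follows that even the honest learner does little better than the prior on the missing tasks. The second fact lets us charge the loss to the honest learner's own error, which makes the bound multiplicative.

If $\mathrm{err}(n)=O(n^{-\alpha})$, the equilibrium error is $O(N^{-\alpha})$. If $\mathrm{err}(n)=O(e^{-\alpha n})$, it is $O(e^{-\alpha(1-\delta)N})$. Any bound on a learner's expected error that holds throughout the support of $\Pi$, such as a VC bound, also bounds $\mathrm{err}(n)$ and so transfers.

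Large payments on tasks with a lopsided prior are unavoidable if those tasks are to be labeled. The proof of Lemma 3.1, with $G=(\mathcal D,y_i)$, shows that even a principal who sees $y_i$ needs a payment range of at least $c/(2\rho u(x))$.

### 4.2 Where does unraveling stop?

Let $O_i^A$ consist of the other workers' features and their observed labels on tasks in $A$. When they play $\sigma_A$, the pattern of skips is determined by their features. Hence $Q_i(s)=\Pr(y_i=s\mid x_i,O_i^A)$. Define
$$V_A(x)=\mathrm{Var}\big(Q_i(+1)\mid x_i=x\big),\qquad g_A(x)=W\rho\,\frac{V_A(x)}{u(x)}.$$
We have $V_A(x)\le u(x)$. If $A\subseteq A'$, then $O_i^A$ is a function of $O_i^{A'}$, so Jensen's inequality gives
$$g_A(x)\le g_{A'}(x).\tag{3}$$

**Lemma 4.2.** *Suppose that the other workers play $\sigma_A$. If $g_A(x)>c+c\,u(x)$, the unique best response at $x$ is to exert effort and report truthfully. If $g_A(x)<c+c\,u(x)$, it is to skip without effort. In case of equality, both are best responses.*

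*Proof.* Condition on $x_i=x$, and drop $x$, $i$ and $A$ from the notation. Since $\mathbb E\,Q(s)=a_s$, a label submitted without effort earns $W$. This is strictly less than skipping earns.

Given $O$, the probability of observing $s$ is a constant plus $\rho Q(s)$. Thus $\mathrm{Cov}(\mathbb 1\{\tilde y=s\},Q(s))=\rho V$. After observing $s$, reporting $s$ earns $W+\gamma_s$ in expectation, where
$$\gamma_s=\frac{W\rho V}{a_s\pi_s}=\frac{g\,a_{-s}}{\pi_s},\qquad\text{so that}\qquad \sum_s\pi_s\gamma_s=g.$$
Reporting $-s$ earns at most $W$. The best utility attainable with effort is therefore
$$W-c+\sum_s\pi_s\max\{\gamma_s,cu\}.$$

If $g<c$, this is at most $W-c+g+cu<W+cu$, so skipping without effort is strictly best. If $g\ge c$, then $\gamma_s\ge c\,a_{-s}>cu$, so truth is strictly best after either observation. Effort then yields $W+g-c$, and skipping without effort yields $W+cu$. ∎

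Set $A_0=\mathcal X$ and
$$A_{t+1}=\{x:\ g_{A_t}(x)\ge c+c\,u(x)\}.$$
By (3) these sets decrease, so they stabilize at a set $A^*$. Lemma 4.2 gives part (a) of the theorem. For strictness, note that there are finitely many pairs $(A,x)$ and each produces a tie for at most one $W$.

Part (b) follows from $Q_i\le1$, $g_A\le W$ and $cu\le W$.

Let $S=\mathcal X\setminus A^*$. Each $x\in S$ has an *exit time* $t(x)$, defined by $x\in A_{t(x)}\setminus A_{t(x)+1}$. Since $u\le1/4$,
$$V_{A_{t(x)}}(x)\le\theta\,u(x),\qquad\text{where }\theta:=\frac{5c}{4W\rho}.\tag{4}$$

### 4.3 What is lost by unraveling?

Let $o_i=z_i$ if $x_i\in A^*$, and $o_i=(x_i,\bot)$ otherwise. The principal receives $o^N$. Define a predictor that she can compute, and two associated quantities:
$$\bar q_n=\begin{cases}\Pr(y=+1\mid x,o^n)&x\in A^*,\\ a_{+1}(x)&x\in S,\end{cases}$$
$$D_n=\mathbb E(q_n-\bar q_n)^2,\qquad U=\mathbb E[\mathbb 1\{x\in S\}\,u(x)].$$

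**Lemma 4.3.** $\displaystyle\sum_{n=0}^{N-1}D_n\le\frac{\theta NU}{\kappa}$.

*Proof.* Let $h=\mathbb E[\mathbb 1\{x\in S\}H_b(\pi_{+1}(x))]$. Since $o^N$ is a function of $z^N$, we may define
$$\Delta:=Nh-H(z^N\mid o^N)=H(o^N)+Nh-H(z^N).$$

*Expansion by exit time.* Condition on all $N$ features. List the workers with features in $S$ in nonincreasing order of exit time, and expand the entropy of their labels by the chain rule. Worker $i$'s label is conditioned on the labels in $A^*$ and on those of earlier workers in the list. All of these workers have features in $A_{t(x_i)}$. Conditioning on every other label in $A_{t(x_i)}$ can only lower the entropy. Averaging over the features gives
$$H(z^N\mid o^N)\ge N\sum_{x\in S}\Pr(x_1=x)\,H\big(\tilde y_1\mid x_1=x,\ O_1^{A_{t(x)}}\big).$$
Now use (1), (4) and $\pi_{+1}\pi_{-1}\ge\kappa/2$:
$$\Delta\le N\sum_{x\in S}\Pr(x_1=x)\,I\big(\tilde y_1;O_1^{A_{t(x)}}\mid x_1=x\big)\le\frac{2\rho^2\theta NU}{\kappa}.\tag{5}$$

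*Expansion by index.* The chain rule also gives
$$\Delta=\sum_{n=0}^{N-1}\Big[H(o_{n+1}\mid o^n)+h-H(z_{n+1}\mid z^n)\Big].$$
Example $n+1$ has the same joint law with the first $n$ examples as the test example has. Therefore
$$H(o_{n+1}\mid o^n)+h=H(x\mid o^n)+\mathbb E H_b(p_-+\rho\bar q_n),$$
$$H(z_{n+1}\mid z^n)=H(x\mid z^n)+\mathbb E H_b(p_-+\rho q_n).$$
We have $H(x\mid o^n)\ge H(x\mid z^n)$. Moreover $\bar q_n$ is a conditional expectation of $q_n$: it conditions on $x$, and also on $o^n$ when $x\in A^*$. By (2), the $n$th term is at least $2\rho^2D_n$. Comparing with (5) proves the lemma. ∎

*Proof of Theorem 4.1(c).* Let $M=\lfloor(1-\delta)N\rfloor$ and $\lambda=\theta/(\kappa\delta)$. The choice of $W$ gives $\lambda\le\epsilon^2/17$. Since $N-M\ge\delta N$, Lemma 4.3 gives an $n\in\{M,\dots,N-1\}$ with $D_n\le\lambda U$.

Because $\mathbb E[q_n\mid x]=a_{+1}(x)$,
$$U=\mathbb E\big[\mathbb 1\{x\in S\}\,q_n(1-q_n)\big]+\mathbb E\big[\mathbb 1\{x\in S\}(q_n-a_{+1}(x))^2\big]\le\mathrm{err}(n)+D_n.$$
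It follows that
$$D_n\le\frac{\lambda}{1-\lambda}\,\mathrm{err}(n)\le\frac{\epsilon^2}{16}\,\mathrm{err}(n).\tag{6}$$

Consider the classifiers that threshold $q_n$ and $\bar q_n$ at $1/2$. Let $E$ be the event that they disagree, and let $\xi=|2q_n-1|$. The second classifier has error $\mathrm{err}(n)+\mathbb E[\xi\mathbb 1_E]$.

On $E$ we have $\xi\le2|q_n-\bar q_n|$, so $\mathbb E[\xi^2\mathbb 1_E]\le4D_n$. Also $\mathbb E(1-\xi)^2\le\mathbb E(1-\xi)=2\,\mathrm{err}(n)$. Write $\xi=\xi(1-\xi)+\xi^2$ and apply the Cauchy–Schwarz inequality and (6):
$$\mathbb E[\xi\mathbb 1_E]\le\sqrt{8D_n\,\mathrm{err}(n)}+4D_n\le\Big(\frac{\epsilon}{\sqrt2}+\frac{\epsilon^2}{4}\Big)\mathrm{err}(n)\le\epsilon\,\mathrm{err}(n).$$
The principal's classifier is optimal given $o^N$, so it is at least as good as thresholding $\bar q_n$. Finally, $\mathrm{err}(n)\le\mathrm{err}(M)$. ∎

## 5 COMPLETE UNRAVELING, AND A MATCHING LOWER BOUND

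We now show that the slack in Theorem 4.1 is necessary. The result applies to every mechanism in the sense of Section 2.2, whatever its message space.

**Theorem 5.1.** *Fix $\rho,\beta\in(0,1]$, $\delta\in(0,1/16]$ and $\eta>0$, and let $p_+=p_-=(1-\rho)/2$. For every sufficiently large $N$ there is a balanced prior on a finite feature space such that:*

*(a) $\mathrm{err}(\lfloor(1-\delta)N\rfloor)\le(1-\beta)/2+\eta$.*

*(b) If a mechanism for $N$ workers has payments in $[0,\,c/(8\rho\delta\beta^2)]$, then no worker exerts effort in any equilibrium. Every classifier built from the features and messages then has error $1/2$.*

With $\beta=1$, honest labels give error at most $\eta$, while strategic workers supply nothing. Any given payment cap is covered by taking $\delta$ small.

**Corollary 5.2.** *Let $\delta\in(0,1/16]$ and $\epsilon\in(0,1/2]$, and let the errors be symmetric. Let $B^*$ be the infimum of the caps $B$ such that, for every balanced prior and every $N$, some mechanism with payments in $[0,B]$ has an equilibrium with error at most $(1+\epsilon)\,\mathrm{err}(\lfloor(1-\delta)N\rfloor)$. Then*
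$$\frac{c}{32\,\rho\delta\epsilon^2}\le B^*\le\frac{88\,c}{\rho\delta\epsilon^2}.$$

*Proof.* For the upper bound use Theorem 4.1 with $\kappa=1/2$, where payments are at most $2W$. For the lower bound take $\beta=2\epsilon$ and $\eta=\epsilon/2$ in Theorem 5.1, and note that $(1+\epsilon)(1-\epsilon)/2<1/2$. ∎

In this setting, a principal who sees the true labels induces full effort by paying $2c/\rho$ for a correct one. So the lack of verification costs a factor $\Theta(1/(\delta\epsilon^2))$ in the payment cap, at every noise level.

*Intuition:* We arrange the tasks in layers. Most labels in a layer encode a secret that is slightly too long to be learned from that layer alone. A small hidden fraction of the labels encode part of the *next* layer's secret. With honest data, every layer but the first can be decoded. The first layer is almost unpredictable, so its workers quit. This puts the second layer in the same position, and so on.

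*Proof of Theorem 5.1.* In bits, let $C(t)=1-H_b((1+t)/2)$. This is a power series in $t^2$ with nonnegative coefficients and leading term $t^2/(2\ln2)$. Hence $C(t)\ge t^2/2$ and $C(\beta\rho)\le\beta^2C(\rho)$. All limits are taken as $N\to\infty$.

*Construction.* Fix an integer $T\ge\max\{2,2/\eta\}$. Let $\gamma$ be the power of $1/2$ in $[4\delta\beta^2,8\delta\beta^2)$, so that $\gamma<1/2$. Put
$$n=\frac{(1-\gamma)N}{T},\qquad C_0=C(\beta\rho),\qquad m=\lceil(1+\delta)nC_0\rceil,\qquad \ell=\lceil3\delta nC_0\rceil.$$
Draw independent uniform secrets $r_1,\dots,r_{T+1}\in\{0,1\}^m$. Let $s_t$ be the first $\ell$ bits of $r_{t+1}$.

A feature is a triple $(t,h,\phi)$ with independent uniform components:

- $t\in\{1,\dots,T\}$ is the layer;
- $h:\{0,1\}^\ell\to\{-1,0,+1\}$ takes each nonzero value on exactly a $\gamma/2$ fraction of its domain;
- $\phi:\{0,1\}^m\to\{-1,+1\}$ takes each value on exactly half of its domain.

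The example is *open* if $h(s_t)\ne0$, and then $y=h(s_t)$. Otherwise it is *closed*, and $y$ is drawn with mean $\beta\phi(r_t)$. The secrets determine $\mathcal D$. Since $r_t$ and $s_t$ are independent and uniform, the prior is balanced.

Evaluating the functions $h_j$, or $\phi_j$, of at most $N$ examples at each possible argument gives a random codebook. On a domain of size $L$, the joint law of the values at two distinct arguments is at most $L/(L-1)$ times the product law. Here $L=2^{\Omega(N)}$, so the pairwise condition of Lemma 3.2 holds for large $N$.

*Part (a).* With probability $1-o(1)$, the $\lfloor(1-\delta)N\rfloor$ examples include at least $0.9N/T$ from each layer, and at least $(1-3\delta/2)n$ closed ones from each layer.

If we ignore $\phi$, the channel from $h(s_t)$ to $\tilde y$ sends $0$ to a fair coin and has mutual information $\gamma C(\rho)$. Since $\ell\le\frac34\gamma C(\rho)N/T+1$, Lemma 3.2 recovers every $s_t$. This identifies the closed examples.

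For $t\ge2$, knowing $s_{t-1}$ leaves $m-\ell\le(1-2\delta)nC_0+1$ unknown bits of $r_t$. On closed examples the channel from $\phi(r_t)$ to $\tilde y$ has mutual information $C_0$. So Lemma 3.2 recovers $r_t$. The error is then at most $(1-\beta)/2$ outside the first layer, and at most $(1-\beta)/2+1/T+o(1)$ overall.

*One layer alone is unpredictable.* Let $r$ be a uniform secret. Let $(\phi_j,Y_j)$, $j\ge1$, be the functions and observed labels of closed examples generated from $r$. Put $k=\lfloor(1+\delta/3)n\rfloor$. We claim that, uniformly in $\phi$,
$$\mathbb E\,\Big|\,\mathbb E\big[\phi(r)\mid(\phi_j,Y_j)_{j\le k}\big]\Big|=o(1).\tag{7}$$

Let $k'=\lfloor(1+2\delta/3)n\rfloor$ and $\psi_j=1-H(Y_{j+1}\mid\phi^{j+1},Y^j)$. By exchangeability, the nonnegative numbers $\psi_j$ are nondecreasing. The chain rule gives
$$I(r;Y^{k'}\mid\phi^{k'})=k'C_0-\sum_{j<k'}\psi_j.$$
Fix $0<R<C_0$ and reveal all but $\lfloor Rk'\rfloor\le m$ bits of $r$. Lemma 3.2 recovers the remaining bits, so Fano's inequality shows that the left side is at least $Rk'-o(N)$. As $R$ is arbitrary, $\sum_{j<k'}\psi_j=o(N)$. Since $k'-k=\Omega(N)$, it follows that $\psi_k=o(1)$.

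Now $\psi_k=\mathbb E\,C(\beta\rho\mu)\ge\frac12\beta^2\rho^2\,\mathbb E\mu^2$, where $\mu$ is the posterior mean in (7) for a uniformly random $\phi$. So (7) holds on average over $\phi$. Permutations of $\{0,1\}^m$ preserve the model and act transitively on the functions $\phi$. Hence the left side of (7) is the same for every $\phi$, which proves the claim.

*Part (b).* Fix an equilibrium. Suppose inductively that no worker exerts effort on any feature in a layer below $t$. Fix a worker $i$ and condition on $x_i=(t,h,\phi)$.

Let $G$ consist of the other workers' features, their observed labels in layers $t$ and above, and $r_{t+1},\dots,r_{T+1}$. By the inductive hypothesis, their messages are functions of $G$ and private randomness. So $G$ is admissible in Lemma 3.1.

The posterior of $r_t$ given $G$ depends only on the others' closed examples in layer $t$. The set of those examples is chosen independently of $r_t$, of the functions $\phi_j$ and of the label noise. It has at most $k$ members with probability $1-o(1)$. Adding examples can only increase the expected absolute posterior mean. Worker $i$'s own example is open with probability $\gamma$. Hence (7) gives
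$$\mathbb E\big|\Pr(\tilde y_i=+1\mid G)-\tfrac12\big|\le\tfrac12\rho\gamma+o(1)\le\rho\gamma<8\rho\delta\beta^2$$
for large $N$, uniformly in $x_i$. By Lemma 3.1, worker $i$ exerts no effort at $x_i$. This completes the induction.

The features and messages are now independent of the secrets. Since the prior is balanced, every classifier has error $1/2$. ∎

## 6 GENERAL ANSWERS AND GENERAL EFFORT

Effort is often not an all-or-nothing choice. A worker may take a quick look at his task. A worker with a batch of items may label a few and infer the rest. We now allow such choices.

In this section $\Pi$ is a prior over distributions $\mathcal D$ on $\mathcal X\times\mathcal Z$, where $\mathcal Z$ is a finite set of *full answers*. We write $z$ for a full answer and $\zeta=(x,z)$ for an example. We assume that $\mathcal D$ has full support almost surely. Error rates may be unknown, since they can be absorbed into $\mathcal D$.

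For each $x$ there is a finite menu of *procedures*. Procedure $e$ costs $c_x(e)$ and returns an outcome $v$ from a finite set, computed from $z$ with independent randomness. The menu includes the full procedure $e^*$, which returns $z$.

Let $J_x(e)=I(v;\mathcal D\mid x,e)$ for fixed $x$ and $e$. We assume that there are stakes $w(x)>0$ with
$$c_x(e^*)-c_x(e)\le w(x)\,\big[J_x(e^*)-J_x(e)\big]\quad\text{for all }x,e.\tag{8}$$
This says exactly that full effort is optimal for a truthful worker when a principal who knows $\mathcal D$ pays him $w(x)\ln[\Pr(v\mid x,e,\mathcal D)/\Pr(v\mid x,e)]$.

The benchmark is the excess log loss $L(n)=H(z\mid x,\zeta^n)-H(z\mid x,\mathcal D)$. It is nonincreasing in $n$ and contains no irreducible error.

---
**MECHANISM 2: Log Posterior Ratio** (parameter $\theta$)

1. Each worker reports a procedure $e_i$ and a possible outcome $v_i$ of it. Let $o_i=(x_i,e_i,v_i)$.
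2. Taking the reports at face value, pay worker $i$
$$\frac{w(x_i)}{\theta}\,\ln\frac{\Pr(v_i\mid x_i,e_i,o_{-i})}{\Pr(v_i\mid x_i,e_i)}.$$

---

These payments are finite but may be negative. We do not bound their range.

**Theorem 6.1.** *Assume full support and (8), and let $0<\theta<\delta\le1$. Mechanism 2 has a symmetric, possibly mixed, equilibrium in which procedures and outcomes are reported truthfully and*
$$H(z\mid x,o^N)-H(z\mid x,\mathcal D)\le\frac{\delta}{\delta-\theta}\,L\big(\lfloor(1-\delta)N\rfloor\big).$$

*Proof. Truthfulness.* Suppose that each $j\ne i$ draws a procedure from some law $\sigma_j(\cdot\mid x_j)$ and reports truthfully. The choice of procedure carries no information beyond $x_j$, so the mechanism's conditional probabilities are the true ones. By Bayes' rule, the logarithm in the payment equals
$$\ln\Pr(o_{-i}\mid x_i,e_i,v_i)-\ln\Pr(o_{-i}\mid x_i).$$
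The report thus selects a forecast of $o_{-i}$, which receives the logarithmic score. A truthful report selects the worker's actual posterior and is optimal. His utility from procedure $e$ at $x$ is
$$\frac{w(x)}{\theta}\,I(v_i;o_{-i}\mid x_i=x,e_i=e)-c_x(e).\tag{9}$$

*Existence.* Define
$$\Phi(\sigma_1,\dots,\sigma_N)=\sum_iH(o_i)-H(o^N)-\theta\sum_i\mathbb E\,\frac{c_{x_i}(e_i)}{w(x_i)}.$$
The entropy part equals $I(v_i;o_{-i}\mid x_i,e_i)$ plus terms that do not depend on $\sigma_i$. So $\Phi$ is affine in $\sigma_i$, and the coefficient of $\sigma_i(e\mid x)$ is (9) times $\theta\Pr(x)/w(x)$.

Let $\sigma$ maximize $\Phi(\sigma,\dots,\sigma)$. By symmetry, the derivative of this function from $\sigma$ toward any $\sigma'$ is
$$N\big[\Phi(\sigma',\sigma,\dots,\sigma)-\Phi(\sigma,\dots,\sigma)\big].$$
It must be nonpositive, so $\sigma$ is an equilibrium.

*Accuracy.* Generate a report $o=(x,e,v)$ for the test example using $\sigma$, and put
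$$\Gamma=\mathbb E[J_x(e^*)-J_x(e)]=I(z;\mathcal D\mid o),\qquad \Delta_n=I(\zeta;\zeta^n)-I(o;o^n).$$
Data processing gives $\Delta_n\ge0$. The entropy part of $\Phi$ is $\sum_{n<N}I(o;o^n)$ under $\sigma$, and $\sum_{n<N}I(\zeta;\zeta^n)$ under full effort. Maximality of $\sigma$ and (8) therefore give $\sum_{n<N}\Delta_n\le\theta N\Gamma$. So some $n$ with $\lfloor(1-\delta)N\rfloor\le n<N$ has $\Delta_n\le(\theta/\delta)\Gamma$.

Examples are independent given $\mathcal D$, so
$$\Gamma=I(z;\zeta^n\mid o)+I(z;\mathcal D\mid o,\zeta^n).$$
The first term is $I(\zeta;\zeta^n)-I(o;\zeta^n)\le\Delta_n$. The second is at most $I(z;\mathcal D\mid x,\zeta^n)=L(n)$, because $o$ is generated from $\zeta$. Hence $\Delta_n\le(\theta/\delta)(L(n)+\Delta_n)$, which gives
$$L(n)+\Delta_n\le\frac{\delta}{\delta-\theta}\,L(n).$$
Finally,
$$H(z\mid x,o^n)-H(z\mid x,\zeta^n)=I(z;\zeta^n\mid x,o^n)\le I(\zeta;\zeta^n)-I(\zeta;o^n)\le\Delta_n.$$
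So the excess loss given $o^n$, and hence given $o^N$, is at most $L(n)+\Delta_n$. Monotonicity of $L$ completes the proof. ∎

## 7 COMPUTATIONALLY BOUNDED LEARNERS

We return to the model of Section 2. Theorem 4.1 says that the skipped labels are statistically dispensable. They may still be needed to make learning efficient.

We use one cryptographic fact [13, 15]. If one-way functions secure against polynomial-size circuits exist, then there are polynomial-time functions $F_s:\{0,1\}^k\to\{-1,+1\}$, indexed by $k$-bit keys $s$, with the following property. No polynomial-size oracle circuit distinguishes $F_s$, for uniform $s$, from a uniformly random function with non-negligible advantage.

**Theorem 7.1.** *Assume that such one-way functions exist, and fix $\alpha,\tau\in(0,1)$. There is a sequence of balanced priors indexed by $k$, with error-free workers and $N=\mathrm{poly}(k)$, such that:*

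*(a) A polynomial-time learner achieves error at most $\alpha/2+o(1)$ from $\lfloor N/2\rfloor$ honest labels.*

*(b) For any mechanisms with polynomial-length messages and payments in $[0,cN^{1-\tau}]$, and any equilibria of them, every polynomial-size circuit that predicts from the features and messages has error at least $1/2-o(1)$.*

On the same problems, Theorem 4.1 with $\delta=1/2$ and $\epsilon=1$ gives an unbounded learner error at most $\alpha+o(1)$, with payments at most $176c$.

*Proof.* Let $K=k^d$ and $N=\lceil4k(k+1)K/\alpha\rceil$. Choose the integer $d$ so that $K\ge N^{1-\tau}$ for large $k$. Draw independent uniform signs $s_0,\dots,s_k$ and indices $b_0,\dots,b_k\in\{1,\dots,K\}$. Regard $s=(s_1,\dots,s_k)$ as a key. There are two kinds of task.

- With probability $\alpha$, the task is a *key task* $(j,b)$, uniform on $\{0,\dots,k\}\times\{1,\dots,K\}$. Its label is $s_j$ if $b=b_j$, and a fresh fair coin otherwise.
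- Otherwise it is a *main task* $v$, uniform on $\{0,1\}^k$, with label $s_0F_s(v)$.

(a) Each pair $(j,b)$ appears about $2k$ times in expectation. By Chernoff and union bounds, with probability $1-o(1)$ every pair appears at least $k$ times, and only the pairs $(j,b_j)$ have unanimous labels. This reveals all the signs, and the learner then errs only on key tasks.

(b) On a key task, apply Lemma 3.1 with $G=\mathcal D$. The expectation there equals $1/(2K)$ and $B\le cK$. So nobody exerts effort on key tasks. Also, no predictor has advantage more than $1/(2K)$ on a key test task.

Suppose that a circuit had advantage bounded away from zero on main test tasks for infinitely many $k$. A main test point coincides with a training point with probability at most $N2^{-k}$. By averaging, we can fix all features, the workers' private randomness, and a test point outside the training set, while retaining constant advantage. These choices are independent of the signs.

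Each key-task message is now a constant. Each main-task message is one of two fixed strings, selected by the label. Wire these strings into the circuit.

Given an oracle $F$, choose $s_0$ at random and run the circuit on the labels $s_0F(v_i)$. Accept if it predicts the value of $s_0F$ at the test point. The acceptance probability is $1/2$ for a random function and is bounded away from $1/2$ for $F_s$. This is a contradiction. ∎

The example also shows that the test distribution must be related to the training distribution. Suppose that workers receive only key tasks and the classifier is tested only on main tasks. Honest labels give error $o(1)$, while nothing can be elicited with payments at most $cN^{1-\tau}$. This needs no cryptographic assumption.

## 8 DISCUSSIONS AND CONCLUSION

Under a known common prior, learnability implies elicitability even when workers tailor their effort and reports to their tasks. The principal need not be able to check every label, because the labels that she can check carry nearly all of the predictive value. For balanced labels and symmetric errors, Corollary 5.2 determines up to a constant factor how the payment cap, the extra workers and the accuracy trade off.

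Three limits deserve emphasis.

First, the equilibrium of Theorem 4.1 is the one reached from honest play, but it need not be unique. When the law of the features does not depend on $\mathcal D$, it is also an equilibrium for everyone to skip. Uninformative equilibria of this kind are familiar in IEWV [26]. We do not address collusion.

Second, the mechanisms use the posterior under the workers' prior. A principal who knows the error rates but not $\Pi$ can ask one further agent to submit it, and pay him the log-likelihood that his model assigns to the collected data. Submitting $\Pi$ is a best response to $\sigma_{A^*}$, so the equilibrium survives. We do not know what happens when the model is misspecified or the workers' priors differ.

Third, the lower bound concerns the largest payment of one-round mechanisms. It does not bound expected payments, and it leaves open the right dependence on $\kappa$.
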